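# Density estimation for one-dimensional dynamical systems through a first return map: limit laws and the exact bandwidth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimates of the invariant density of an ergodic interval map. No rate of mixing is required of the map. We assume instead that its first return map to an interval $J$ has summable $\beta$-dependence coefficients. The estimate, centered by means of the number of visits to $J$, is then asymptotically normal at almost every point of $J$, for every bandwidth with $b_n\to0$ and $nb_n\to\infty$. For a class of uniformly expanding return maps this holds at every interior point, periodic or not. For that class, at points where the mean of the estimate has a non-zero limit, we also find all the limit laws under the usual centering. The usual Central Limit Theorem holds if and only if the return time $R$ satisfies $\mathbf E\min(b_nR^2,\sqrt{nb_n}\,R)\to0$. For Liverani–Saussol–Vaienti maps with $1/2<\gamma<1$ this means $b_n=o(n^{1-2\gamma})$, and at the threshold the limit is the sum of a Gaussian variable and an independent stable one.

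**Mathematics Subject Classification.** 37E05, 37A50, 60F05, 62G07.

**Keywords and phrases.** Dynamical systems, invariant density, kernel estimates, first return map, intermittency, Central Limit Theorem, stable laws.

## 1. Introduction

Let $T$ be a Borel map of a compact interval $I$. Suppose that it preserves an ergodic probability measure $\mu$ with density $f$ with respect to Lebesgue measure $\lambda$. One observes $X_k=T^kX_0$, where $X_0$ has law $\mu$, and estimates $f$ by
$$\hat f_n(x)=\frac1{nb_n}\sum_{k=0}^{n-1}K\Big(\frac{x-X_k}{b_n}\Big).$$
Throughout, $K$ has bounded variation, vanishes outside $[-r,r]$ and has integral $1$. A *bandwidth* is a positive sequence with $b_n\to0$ and $nb_n\to\infty$. We put
$$f_n(x)=\mathbf E\hat f_n(x),\qquad Y_n(x)=\sqrt{nb_n}\,\big(\hat f_n(x)-f_n(x)\big).$$
The convergence
$$Y_n(x)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ f(x)\int K^2\Big)\tag{1.1}$$
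is due to Robinson [21] for mixing sequences. Prieur [19] proved it for a class $\mathcal T$ of dynamical systems, at continuity points of $f$ that are not periodic from either side. The main assumption on $\mathcal T$ is
$$|\mathrm{Cov}(h(X_0),k(X_m))|\le d_m\|h\|_{\mathcal{BV}}\|k\|_{L^1(\lambda)},\qquad\sum_m d_m<\infty,\tag{1.2}$$
for $h,k$ of bounded variation. As observed in [19, Rem. 4.3], this leaves few examples. The examples given there are uniformly expanding maps and a conjugate of one.

We replace (1.2) by a weaker condition, and impose it only on the first return map to an interval $J$ (class $\mathcal R$). We prove the following.

- In the class $\mathcal R$, a Central Limit Theorem (CLT) with a random centering holds for every bandwidth, at almost every point of $J$ (Th. 4.1). When $J=I$ the centering is the usual one, and we recover (1.1) under the assumptions of [19].
- In a subclass $\mathcal R^*$, which allows return times with arbitrarily heavy integrable tails, we obtain all the limit laws of $Y_n$ and a necessary and sufficient condition on $b_n$ for the usual CLT (Th. 4.2). The points must satisfy a local regularity condition, and $f_n$ must have a non-zero limit at one of them.
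- For the Liverani–Saussol–Vaienti (LSV) maps with $0<\gamma<1$, these results apply at every point of $(0,1)$ (Cor. 5.1).

The limiting covariance is explicit, including at periodic points. It need not be diagonal when one point lies on the orbit of another, and the multivariate statement of [19, Th. 4.3] has to be amended in that case (Ex. 5.1).

Later work on this estimation problem has mostly concerned risk and deviation bounds. See Dedecker and Prieur [6] and Hang *et al.* [14], and, for intermittent maps, Chazottes *et al.* [3] and Dedecker and Merlevède [5]. Normal approximation for the related sums over shrinking targets is well developed for uniformly expanding maps [8, 15]. For a fixed observable of an LSV map, the Gaussian and stable limits are due to Gouëzel [12]. We know of no earlier limit law for $\hat f_n(x)$ when $T$ has a neutral fixed point.

Several ideas come from elsewhere. Small and large bandwidths are known to give different limits for long memory Gaussian and linear processes [4, 23]. Normalization by a number of returns is used for Markov chains in [17]. Birkhoff sums of Gibbs–Markov maps are compared with independent sums in [13]. The clustering of visits near periodic points is familiar in extreme value theory [11]. Our expansion of characteristic functions is a relative of the Lindeberg arguments of [2, 19]. Here it treats a shrinking window and a heavy-tailed return time simultaneously.

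Section 2 defines the two classes. Section 3 contains the main tool. The limit theorems are stated and proved in Section 4 and applied in Section 5. Section 6 deals with other initial laws.

## 2. Definition of the classes $\mathcal R$ and $\mathcal R^*$

Fix an interval $J\subset I$ with $q:=\mu(J)>0$. Let $R$ be the first return time to $J$, let $F=T^R$, and let $\nu=\mu(\cdot\cap J)/q$. On the $\nu$-null set of points that never return, put $R=1$ and $F(y)=y$. The measure $\nu$ is $F$-invariant and ergodic, and $\nu(R)=1/q$ by Kac's formula.

The norms $\|\cdot\|_p$ refer to $\nu$. We write $\bar h=h-\nu(h)$, and $\mathcal V(h)$ for the variation of $h$. The transfer operator $P$ is defined by $\int (Ph)\,k\,d\nu=\int h\,(k\circ F)\,d\nu$. Set
$$B_m=\sup_{t\in\mathbb Q}\big|P^m\mathbf 1_{(-\infty,t]}-\nu((-\infty,t])\big|\le1,\qquad A_L=\sum_{m>L}B_m .$$
The numbers $\nu(B_m)$ are the $\beta$-dependence coefficients of [6] for the Markov chain with kernel $P$. Outside a countable set, a function of bounded variation has the form $h=\mathrm{const}-\int\mathbf 1_{(-\infty,t]}\,dh(t)$. Hence, as in [6],
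$$|P^m\bar h|\le\mathcal V(h)\,B_m\qquad\nu\text{-a.e.}\tag{2.1}$$

**Definition 2.1.** The pair $(T,J)$ is in the class $\mathcal R$ if $\sum_m\nu(B_m)<\infty$. It is in the class $\mathcal R^*$ if $\sum_m\|B_m\|_\infty<\infty$ and there is a constant $C$ such that
$$\sum_{m\ge1}\|P^m\bar v\|_\infty\le C\|v\|_1\quad\text{for every bounded function $v$ of $R$.}\tag{2.2}$$

Neither definition involves the tail of $R$.

**Definition 2.2.** A tuple $(x_1,\dots,x_l)$ of distinct interior points of $J$ is *regular* if the following hold for all $i,j$, as $b\downarrow0$.

- **(P1)** There are numbers $f(x_i^\pm)$ such that $b^{-1}\int_0^b|f(x_i\pm t)-f(x_i^\pm)|\,dt\to0$.
- **(P2)** $\lim_{L\to\infty}\limsup_{b\downarrow0}\,b^{-1}\int_{x_i-b}^{x_i+b}A_L\,d\mu=0$.
- **(P3)** For each $m\ge1$, the function $t\mapsto (F^m(x_i+bt)-x_j)/(bt)$ converges in Lebesgue measure, on each of $(-r,0)$ and $(0,r)$, to a constant in $(\mathbb R\setminus\{0\})\cup\{\infty\}$. Convergence to $\infty$ refers to the modulus.

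Let $\Lambda^m_{ij}(t)$ be the limit in (P3), which depends only on the sign of $t$. Put $\varphi_i(t)=f(x_i^{\,\mathrm{sgn}\,t})$. With the convention $K(\infty)=0$, define
$$\kappa_i=\int K(-t)\varphi_i(t)\,dt,\qquad c^0_{ij}=\delta_{ij}\int K(-t)^2\varphi_i(t)\,dt,$$
$$c^m_{ij}=\int K(-t)\,K\big(-\Lambda^m_{ij}(t)\,t\big)\,\varphi_i(t)\,dt,\qquad \Gamma_{ij}=c^0_{ij}+\sum_{m\ge1}\big(c^m_{ij}+c^m_{ji}\big).\tag{2.3}$$
The series converges absolutely by Lemma 3.2 below.

**Lemma 2.1.** *If $(T,J)\in\mathcal R$, then $\nu^{\otimes l}$-almost every tuple is regular, with $\kappa_i=f(x_i)>0$ and $\Gamma=(\int K^2)\,\mathrm{diag}(f(x_1),\dots,f(x_l))$.*

*Proof.* The functions $f$ and $fA_L$ are Lebesgue integrable on $J$, and $A_L\downarrow0$ $\nu$-a.e. So (P1) and (P2) follow from Lebesgue's differentiation theorem, with $f(x_i^\pm)=f(x_i)$.

Almost every point is a point of approximate continuity of all the maps $F^m$. Since $\nu$ is ergodic and has no atom, almost every tuple satisfies $F^mx_i\ne x_j$ for all $m\ge1$ and all $i,j$. Then (P3) holds with all limits infinite. $\square$

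## 3. Convergence of characteristic functions for the first return map

Fix $(T,J)\in\mathcal R$, a regular tuple, a bandwidth and $s\in\mathbb R^l$. We write
$$b=b_n,\qquad\eta=(nb)^{-1/2},\qquad M=\lfloor qn\rfloor,$$
$$g_i(y)=K\Big(\frac{x_i-y}b\Big),\qquad g=\sum_i s_ig_i,\qquad\Delta=\bigcup_i[x_i-rb,x_i+rb].$$
Note that $b\eta^2=1/n$. For large $n$ the intervals forming $\Delta$ are disjoint and lie in $J$. Also $|g|\le C\mathbf 1_\Delta$ and $\mathcal V(g)\le C$. Here and below, $C$ is a constant independent of $n$.

**Lemma 3.1.** *Let $\tau\in\mathbb R$, with $\tau=0$ unless $(T,J)\in\mathcal R^*$. Then*
$$\int\exp\Big(\mathrm i\sum_{j<M}(\eta\bar g+\tau b\eta\bar R)\circ F^j\Big)d\nu=e^{-s^\top\Gamma s/2}\Big(\int e^{\mathrm i\tau b\eta\bar R}\,d\nu\Big)^M+o(1).$$

We begin with the local estimates that the proof requires. Put $c_m=\sum_{i,j}s_is_jc^m_{ij}$, so that $s^\top\Gamma s=c_0+2\sum_{m\ge1}c_m$.

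**Lemma 3.2.** *As $n\to\infty$, the following hold.*

(a) *$\mu(\Delta)=O(b)$, $\int_\Delta A_0\,d\mu=O(b)$, $f_n(x_i)=\mu(g_i)/b\to\kappa_i$ and $\mu(g^2)/b\to c_0$.*

(b) *For each $m\ge1$ there is a function $h_m$, supported in $\Delta$, such that*
$$\mathcal V(h_m)=O(1),\qquad\|g\,(g\circ F^m)-h_m\|_1=o(b),\qquad\mu(h_m)/b\to c_m.$$

(c) *$\sum_m|c^m_{ij}|<\infty$ for all $i,j$.*

*Proof of Lemma 3.2.* By (P1), $f(x_i+bt)\to\varphi_i(t)$ in $L^1([-r,r],dt)$. This gives (a), the bound on $A_0$ following from (P2) and $A_0\le L+A_L$.

The function $K$ is bounded, compactly supported and continuous outside a countable set. As $\Lambda^m_{ij}\neq0$, (P3) shows that
$$g_j\big(F^m(x_i+bt)\big)\longrightarrow K\big(-\Lambda^m_{ij}(t)\,t\big)$$
boundedly and in measure on $[-r,r]$. Thus (b) holds with
$$h_m(x_i+bt)=s_iK(-t)\sum_js_jK\big(-\Lambda^m_{ij}(t)\,t\big),\qquad|t|\le r.$$

The same computation gives $b^{-1}\int g_i\,(g_j\circ F^m)\,d\mu\to c^m_{ij}$. By (2.1),
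$$\Big|\int g_i\,(g_j\circ F^m)\,d\nu-\nu(g_i)\nu(g_j)\Big|=\Big|\int g_j\,P^m\bar g_i\,d\nu\Big|\le C\int_\Delta B_m\,d\nu .$$
Since $\nu(g_i)\nu(g_j)=O(b^2)$, every partial sum of $\sum_{m\ge1}|c^m_{ij}|$ is at most $C\limsup b^{-1}\int_\Delta A_0\,d\mu$. This proves (c). $\square$

*Proof of Lemma 3.1.* Set
$$u_1=e^{\mathrm i\eta g}-1,\qquad u_2=e^{\mathrm i\tau b\eta R}-1,\qquad u=u_1+u_2+u_1u_2.$$
Then $|1+u|=1$, and
$$|u_1|\le C\eta\mathbf 1_\Delta,\quad\mathcal V(u_1)\le C\eta,\quad|u-u_1|=|u_2|\le|\tau|b\eta R,\quad\|u\|_1=O(b\eta).\tag{3.1}$$
Define
$$\delta_L=\limsup_n\ b^{-1}\int(\mathbf 1_\Delta+|\tau|bR)\,A_L\,d\nu.$$
We have $\delta_0<\infty$ and $\delta_L\to0$. This follows from Lemma 3.2(a) and (P2), together with $\sum\|B_m\|_\infty<\infty$ and $\nu(R)<\infty$ when $\tau\ne0$.

- **An identity.** Let $\Pi_k=\prod_{j<k}(1+u\circ F^j)$ and $\phi_k=\nu(\Pi_k)$. Iterating $\Pi_k=(1+u)\,\Pi_{k-1}\circ F$ gives
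$$\Pi_k=1+\sum_{j<k}\big(u\,\Pi_{k-1-j}\circ F\big)\circ F^j.$$
Hence, for bounded $h$ and $p\ge1$,
$$\int\bar h\,(\Pi_k\circ F^p)\,d\nu=\sum_{m=p}^{p+k-1}\int u\,P^m\bar h\,\big(\Pi_{p+k-1-m}\circ F\big)\,d\nu.\tag{3.2}$$
Since $|\Pi_k|=1$, (2.1) and (3.1) yield
$$\Big|\int h\,(\Pi_k\circ F^p)\,d\nu-\nu(h)\phi_k\Big|\le\mathcal V(h)\int|u|A_0\,d\nu\le C\,\mathcal V(h)\,b\eta.\tag{3.3}$$

We now expand the increment
$$\phi_{k+1}-\phi_k=\int(u_1+u_2+u_1u_2)\,(\Pi_k\circ F)\,d\nu.$$
Fix $L\ge1$ and let $k\ge L$. All the error terms below are uniform in $k$.

- **The terms containing $u_2$.** As $R$ is integrable and $\nu(\Delta)\to0$,
$$\|u_1u_2\|_1\le Cb\eta^2\int_\Delta R\,d\nu=o(1/n).$$
By (3.2) and (2.2),
$$\Big|\int\bar u_2\,(\Pi_k\circ F)\,d\nu\Big|\le\|u\|_1\sum_{m\ge1}\|P^m\bar u_2\|_\infty\le Cb^2\eta^2=o(1/n).$$

- **The term $u_1$.** Apply (3.2) with $h=u_1$ and $p=1$. The indices $m>L$ contribute at most
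$$C\eta\int|u|A_L\,d\nu\le C(\delta_L+o(1))/n,$$
with $C$ independent of $L$. The term of index $m\le L$ equals
$$\int\bar u_1\,(u\circ F^m)\,(\Pi_{k-m}\circ F^{m+1})\,d\nu.\tag{3.4}$$
Decompose
$$\bar u_1\,(u\circ F^m)=u_1\,(u_1\circ F^m)+u_1\,\big((u-u_1)\circ F^m\big)-\nu(u_1)\,(u\circ F^m).$$
The second summand has $L^1$ norm at most $Cb\eta^2\int_\Delta R\circ F^m\,d\nu=o(1/n)$. The third has norm $O(b^2\eta^2)=o(1/n)$. The first is $-\eta^2g\,(g\circ F^m)+O(\eta^3\mathbf 1_\Delta)$. By Lemma 3.2(b), therefore,
$$\|\bar u_1\,(u\circ F^m)+\eta^2h_m\|_1=o(1/n).$$
Use (3.3) with $h=h_m$, and note that $|\phi_k-\phi_{k-m}|\le m\|u\|_1\to0$. We find that (3.4) equals
$$-\eta^2\nu(h_m)\phi_{k-m}+O(b\eta^3)+o(1/n)=-\frac{c_m}{qn}\,\phi_k+o(1/n).$$

- **Conclusion.** Put
$$\zeta=(1+\nu(u_2))\exp\Big(\mathrm i\eta\nu(g)-\frac{s^\top\Gamma s}{2qn}\Big).$$
We have $\nu(u_1)=\mathrm i\eta\nu(g)-c_0/(2qn)+o(1/n)$. Both $\eta\nu(g)$ and $\nu(u_2)$ are $O(b\eta)=o(n^{-1/2})$. Hence
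$$\zeta=1+\nu(u_1)+\nu(u_2)-\frac1{qn}\sum_{m\ge1}c_m+o(1/n).$$
The preceding estimates now give
$$\limsup_n\ n\,\sup_{k\ge L}|\phi_{k+1}-\zeta\phi_k|\le C\delta_L+q^{-1}\sum_{m>L}|c_m|.$$
For each $k<L$ we have $|\phi_{k+1}-\zeta\phi_k|\le\|u\|_1+|\zeta-1|\to0$. Moreover $|\zeta|^k\le C$ for $k\le M$, so
$$|\phi_M-\zeta^M|\le C\sum_{k<M}|\phi_{k+1}-\zeta\phi_k|.$$
Letting $n\to\infty$ and then $L\to\infty$, we get $\phi_M-\zeta^M\to0$. Multiplication by $\exp(-\mathrm iM(\eta\nu(g)+\tau b\eta/q))$ proves the lemma. $\square$

## 4. Limit theorems in the stationary case

Let $N_n=\#\{0\le k<n:X_k\in J\}$, and define
$$Z_n(x)=\sqrt{nb_n}\Big(\hat f_n(x)-\frac{N_n}{qn}f_n(x)\Big),\qquad W_n=\sqrt{\frac{b_n}n}\Big(\frac{N_n}q-n\Big).$$
Then
$$Y_n(x)=Z_n(x)+f_n(x)\,W_n.\tag{4.1}$$
Given a tuple, $Y_n$ and $Z_n$ denote the vectors $(Y_n(x_i))_{i\le l}$ and $(Z_n(x_i))_{i\le l}$, and $\kappa=(\kappa_i)_{i\le l}$.

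**Theorem 4.1.** *Let $(T,J)\in\mathcal R$ and let $(b_n)$ be a bandwidth.*

(i) *At every regular tuple, $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$.*

(ii) *If $W_n\to0$ in probability, and in particular if $J=I$, then $Y_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$ at every regular tuple.*

(iii) *Conversely, if $Y_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$ at $\nu^{\otimes l}$-almost every tuple, for every $l$, then $W_n\to0$ in probability.*

In the class $\mathcal R^*$ the term $W_n$ can be described completely. Let $R_1,R_2,\dots$ be independent variables having the law of $R$ under $\nu$, and put
$$V_n=\sqrt{\frac{b_n}n}\ \sum_{j=1}^{\lfloor qn\rfloor}\Big(R_j-\frac1q\Big).$$

**Theorem 4.2.** *Let $(T,J)\in\mathcal R^*$, let $(b_n)$ be a bandwidth, and take a regular tuple with $\kappa\ne0$.*

(i) *Suppose that $V_n\xrightarrow{\mathcal D}V$ along a subsequence. Then, along that subsequence,*
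$$(Z_n,W_n)\xrightarrow{\ \mathcal D\ }(Z,-V)\qquad\text{and}\qquad Y_n\xrightarrow{\ \mathcal D\ }Z-V\kappa,$$
*where $Z\sim\mathcal N(0,\Gamma)$ is independent of $V$.*

(ii) *Along any subsequence, $Y_n$ is tight if and only if $V_n$ is tight. Hence every limit law of $Y_n$ is given by* (i).

(iii) *$Y_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$ if and only if*
$$\int\min\big(b_nR^2,\ \sqrt{nb_n}\,R\big)\,d\nu\longrightarrow0.\tag{4.2}$$

**Remark 4.1.** Condition (4.2) holds for all bandwidths if and only if $\nu(R^2)<\infty$. Indeed, if $\nu(R^2)=\infty$, the integral tends to infinity when $b$ is fixed, so (4.2) fails when $b_n\to0$ slowly enough. On the other hand, the integral tends to $0$ when $nb$ is fixed. So (4.2) always holds when $nb_n\to\infty$ slowly enough.

**Remark 4.2.** Ratios are not affected by $W_n$. We have
$$\sqrt{nb_n}\Big(\frac{\hat f_n(x_1)}{\hat f_n(x_2)}-\frac{f_n(x_1)}{f_n(x_2)}\Big)=\frac{f_n(x_2)Z_n(x_1)-f_n(x_1)Z_n(x_2)}{\hat f_n(x_2)\,f_n(x_2)}.$$
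In the class $\mathcal R$, at a regular pair with $\kappa_2\neq0$, this is asymptotically normal for every bandwidth.

**Remark 4.3.** The bias $f_n(x)-f(x)$ depends only on $f$ and $K$. Under the smoothness, kernel and bandwidth assumptions of [19, Ths. 4.1 and 4.2], one may therefore center at $f(x)$. The limits are then shifted by the constants computed there.

We shall prove the theorems with $X_0\sim\nu$. The following form of Eagleson's argument [9, 25] changes the initial law.

**Lemma 4.1.** *Let $U_n:I\to\mathbb R^d$ be measurable, with $\sup_I|U_n\circ T-U_n|\to0$. For every probability $\pi\ll\mu$ and every bounded Lipschitz function $\Phi$,*
$$\int\Phi(U_n)\,d\pi-\int\Phi(U_n)\,d\mu\to0.$$

*Proof.* Let $\pi^{(k)}=k^{-1}\sum_{j<k}T^j_*\pi$. For fixed $k$, the integrals of $\Phi(U_n)$ against $\pi$ and $\pi^{(k)}$ differ by $o(1)$. By ergodicity and the mean ergodic theorem for the transfer operator of $(T,\mu)$, the density $d\pi^{(k)}/d\mu$ tends to $1$ in $L^1(\mu)$. $\square$

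The lemma applies to $U_n=(Z_n,W_n)$, for which $|U_n\circ T-U_n|\le C\eta$. Tightness and limit laws of these variables, and hence of $Y_n$, are thus the same under $\mu$ and under $\nu$.

*Proof of Theorem 4.1.* We work under $\nu$, with the notation of Section 3. Let $S_k=\sum_{j<k}\bar g\circ F^j$. Since $g$ is supported in $J$, we have $s\cdot Z_n=\eta S_{N_n}$. By Lemma 3.1 with $\tau=0$, assertion (i) follows once we show that
$$\eta\,(S_{N_n}-S_M)\to0\quad\text{in probability.}\tag{4.3}$$
This is immediate if $J=I$, since then $N_n=M=n$.

In general we use the maximal inequality of Dedecker and Rio [7, Prop. 1]. For centered square integrable variables $\xi_k$ adapted to a filtration $(\mathcal F_k)$, it gives
$$\mathbf E\max_{k\le p}(\xi_1+\dots+\xi_k)^2\le C\sum_{1\le k\le k'\le p}\mathbf E\big|\xi_k\,\mathbf E(\xi_{k'}\mid\mathcal F_k)\big|,$$
with a universal constant. Take $\xi_k=\bar g\circ F^{p-k}$, and let $\mathcal F_k$ be generated by $F^{p-k}$. Then $\mathbf E(\xi_{k+m}\mid\mathcal F_k)=(P^m\bar g)\circ F^{p-k}$. Each $S_k$, $k\le p$, is a difference of two partial sums of the $\xi$'s, and $|\bar g|\le C(\mathbf 1_\Delta+b)$. By (2.1), Lemma 3.2(a) and $\nu(A_0)<\infty$,
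$$\int\max_{k\le p}S_k^2\,d\nu\le Cp\int(\mathbf 1_\Delta+b)(1+A_0)\,d\nu\le Cpb.$$
By invariance of $\nu$, for $0<\delta<q/2$,
$$\int\max_{|k-M|\le\delta n}\eta^2(S_k-S_M)^2\,d\nu\le C\delta+o(1).$$
Since $N_n/n\to q$ almost surely, (4.3) follows. This proves (i), and (ii) follows from (4.1).

For (iii), choose $c>0$ with $\nu(f\ge c)>0$. Take an $l$-tuple in $\{f\ge c\}$ which satisfies both the hypothesis and the conclusion of Lemma 2.1. By (4.1),
$$W_n=\frac1l\sum_i\frac{Y_n(x_i)}{f_n(x_i)}-\frac1l\sum_i\frac{Z_n(x_i)}{f_n(x_i)}.$$
Each average converges to a centered Gaussian law of variance at most $(cl)^{-1}\int K^2$. Hence
$$\limsup_n\mathbf P(|W_n|>\varepsilon)\le\frac8{cl\varepsilon^2}\int K^2,$$
and $l$ is arbitrary. $\square$

*Proof of Theorem 4.2.* We again work under $\nu$. Put $a_n=\sqrt{n/b_n}=(b\eta)^{-1}$, so that $a_n\to\infty$ and $a_n/n\to0$. Let
$$V_n^*=a_n^{-1}\sum_{j<M}\bar R\circ F^j.$$
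Lemma 3.1 and (4.3) give, for all $s$ and $\tau$,
$$\mathbf E\,e^{\mathrm i(s\cdot Z_n+\tau V_n^*)}=e^{-s^\top\Gamma s/2}\ \mathbf E\,e^{\mathrm i\tau V_n}+o(1).\tag{4.4}$$
Take $s=0$ and apply Lévy's continuity theorem. Along any subsequence, $V_n^*$ is tight if and only if $V_n$ is.

- **Comparison of $W_n$ and $V_n^*$.** Fix $y\in\mathbb R$ and let $M(y)=\lfloor q(n+ya_n)\rfloor$. The successive visits to $J$ occur at the times $\sum_{j<k}R\circ F^j$, $k\ge0$. So, for large $n$,
$$\{W_n\le y\}=\{N_n\le M(y)\}=\Big\{\sum_{j<M(y)}R\circ F^j\ge n\Big\}.$$
The sums of $\bar R\circ F^j$ over $j<M(y)$ and over $j<M$ differ by $O(a_n)$ consecutive terms. By the $L^1$ ergodic theorem, this difference is $o(a_n)$ in $L^1$. Also $M(y)/q=n+ya_n+O(1)$. Therefore
$$\{W_n\le y\}=\{-V_n^*\le y+\varepsilon_n(y)\},\qquad\|\varepsilon_n(y)\|_1\to0.$$
Let $\chi_A$ be the truncation to $[-A,A]$. Apply the last identity to the points of a grid of $[-A,A]$ with mesh $\delta$. With probability tending to one, $|\chi_A(W_n)-\chi_A(-V_n^*)|\le2\delta$. Here $A$ and $\delta$ are arbitrary. So, along any subsequence, $W_n$ is tight if and only if $V_n^*$ is, and in that case $W_n+V_n^*\to0$ in probability.

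- **Assertions (i) and (ii).** The first follows from this comparison, (4.4) and (4.1). For the second, recall that $Z_n$ is tight and $\kappa\ne0$. By (4.1), $Y_n$ is tight exactly when $W_n$ is.

- **Assertion (iii).** If $V_n\to0$ in probability, (i) gives the CLT. Conversely, assume the CLT. Then $V_n$ is tight, and each of its limits $V$ satisfies $Z-V\kappa\overset{\mathcal D}=Z$. By independence, $\mathbf E\,e^{-\mathrm i(s\cdot\kappa)V}=1$ for all $s$, so $V=0$.

It remains to show that $V_n\to0$ in probability is equivalent to (4.2). Let $\xi=(R_1-1/q)/a_n$. By the degenerate convergence criterion for null arrays [16, Chap. 5], $V_n\to0$ if and only if
$$M\,\mathbf P(|\xi|>\varepsilon)\to0\ \ (\varepsilon>0),\qquad M\,\mathbf E(\xi\mathbf 1_{|\xi|\le1})\to0,\qquad M\,\mathrm{Var}(\xi\mathbf 1_{|\xi|\le1})\to0.$$
Now $\mathbf E\xi=0$, and $\xi\ge-1$ for large $n$. The second condition thus reads $M\,\mathbf E(|\xi|\mathbf 1_{|\xi|>1})\to0$. Given this, the third reads $M\,\mathbf E(\xi^2\mathbf 1_{|\xi|\le1})\to0$, and these two imply the first. The criterion is therefore $M\,\mathbf E\psi(\xi)\to0$, where $\psi(y)=\min(|y|,y^2)$.

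Finally, $\psi(y+z)\le4\psi(y)+4\psi(z)$ and $M\psi(1/(qa_n))=O(b_n)$. So we may replace $\xi$ by $R_1/a_n$. Since $n\psi(R/a_n)=\min(\sqrt{nb_n}\,R,\ b_nR^2)$, we obtain (4.2). $\square$

## 5. Examples of dynamical systems in the classes $\mathcal R$ and $\mathcal R^*$

### 5.1. The class $\mathcal T$

Assume (1.2) and take $J=I$. By duality, $fB_m\le Cd_m$ Lebesgue-a.e. Hence $(T,I)\in\mathcal R$, and (P2) holds everywhere. At the points considered in [19], $f$ is continuous and $T^m(x^\pm)\ne x$ for all $m$. Such a point is regular with all limits in (P3) infinite, so Theorem 4.1(ii) gives (1.1).

When $J=I$, the proof of (ii) uses (2.1) only for functions supported in $\Delta$, and uses the $B_m$ only through (P2). It therefore also covers the unbounded intervals allowed in [19], if $B_m$ is defined as a supremum over the subintervals of a bounded neighbourhood of the $x_i$.

Suppose moreover that $f$ has one-sided limits, and that $T$ has finitely many branches, each $C^1$ up to its endpoints with non-vanishing derivative. Then every tuple of distinct interior points is regular. The limit in (P3) is the one-sided derivative $(T^m)'(x_i^\pm)$ if $T^m(x_i^\pm)=x_j$, and is infinite otherwise.

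**Example 5.1.** Let $T(y)=2y\bmod1$ and $K=\mathbf 1_{[-1/2,1/2]}$. At an interior point of prime period $p$, (2.3) gives the variance $(2^p+1)/(2^p-1)$.

If $x_1$ is irrational and $x_2=Tx_1$, then $\Gamma_{11}=\Gamma_{22}=1$ and $\Gamma_{12}=1/2$. Both points satisfy the hypotheses of [19, Th. 4.3], where the covariance is stated to be diagonal. That statement holds for distinct points under the additional condition $T^m(x_i^\pm)\ne x_j$ for all $m\ge1$ and all $i,j$.

### 5.2. Intermittent maps

**Proposition 5.1.** *Suppose that $J$ is, up to a Lebesgue null set, a countable union of disjoint open intervals $\omega$, called branches. On each of them, assume that $R$ is constant and that $F$ is monotone with a $C^2$ extension to the closure. Assume also that*
$$\inf|F'|>1,\qquad\sup|F''|/|F'|^2<\infty,\qquad\inf_\omega\lambda(F\omega)>0,$$
*that $(F,\nu)$ is mixing, and that $f$ is bounded away from zero on $J$. Then $(T,J)\in\mathcal R^*$, and every tuple of distinct interior points of $J$ is regular.*

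*Proof.* Let $w=1/|F'|$ on the branches and $w=0$ elsewhere. The functions $\log w\circ(F|_\omega)^{-1}$ are uniformly Lipschitz, and the images $F\omega$ have length bounded below. Hence
$$\sup_\omega w\le C\lambda(\omega),\qquad\mathcal V(w|_\omega)=\int_\omega\frac{|F''|}{|F'|^2}\,d\lambda\le C\lambda(\omega).\tag{5.1}$$
So $w$ has bounded variation and $\sup w<1$.

Let $\mathcal L$ be the transfer operator of $F$ with respect to $\lambda$. By Rychlik's theorem [22], $\mathcal L$ acts on $\mathcal{BV}$ as the direct sum of two operators. One has finite rank and is diagonalizable, with eigenvalues of modulus one. The other has spectral radius less than one. Since $\nu$ is mixing and equivalent to $\lambda$ on $J$, the first is $h\mapsto q^{-1}f\int h\,d\lambda$. Thus $f|_J$ has a version of bounded variation, and for some $\theta<1$,
$$\Big\|\mathcal L^mh-q^{-1}f\int h\,d\lambda\Big\|_\infty\le C\theta^m\|h\|_{\mathcal{BV}}.$$
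As $P^mh=\mathcal L^m(fh)/f$, we get $\|B_m\|_\infty\le C\theta^m$. Properties (P1) and (P2) follow at every interior point.

By (5.1), $\|\mathcal L(f\mathbf 1_\omega)\|_{\mathcal{BV}}\le C\lambda(\omega)$. So $\|\mathcal L(fv)\|_{\mathcal{BV}}\le C\|v\|_1$ when $v$ is constant on each branch. This gives $\|P^m\bar v\|_\infty\le C\theta^{m-1}\|v\|_1$, hence (2.2).

For (P3), fix $m$ and a side of $x_i$. Let $O_b$ be the open interval of length $rb$ adjacent to $x_i$ on that side. If some $O_b$ lies in a branch of $F^m$, then $F^m$ has a one-sided limit and a non-zero one-sided derivative at $x_i$, and (P3) holds.

Otherwise, each branch $\omega'$ of $F^m$ is disjoint from $O_b$ for small $b$. By (5.1),
$$\sum_{\omega'}\sup_{\omega'}|(F^m)'|^{-1}\le\Big(\sum_\omega\sup_\omega w\Big)^m<\infty.$$
By dominated convergence, for every $A>0$,
$$\lambda\{y\in O_b:|F^my-x_j|\le Ab\}\le2Ab\sum_{\omega'\cap O_b\ne\emptyset}\sup_{\omega'}|(F^m)'|^{-1}=o(b).$$
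So (P3) holds with an infinite limit. $\square$

**Example 5.2 (arbitrary tails).** Let $1=z_0>z_1=\frac12>z_2>\cdots>0$ with $\sum z_k<\infty$. Let $T$ fix $0$ and map $(z_{k+1},z_k]$ affinely onto $(z_k,z_{k-1}]$ for $k\ge1$. Let $T(y)=2y-1$ on $J=(\frac12,1]$. Then $F$ has full affine branches, $\nu$ is normalized Lebesgue measure, and $\nu(R>k)=z_k$. Proposition 5.1 applies, so the tail of $R$ may be as heavy as integrability permits.

We turn to the LSV maps. For $0<\gamma<1$ they are given by
$$T(y)=y(1+2^\gamma y^\gamma)\ \text{ on }[0,\tfrac12],\qquad T(y)=2y-1\ \text{ on }(\tfrac12,1].$$
They have an ergodic invariant probability whose density $f$ is continuous and positive on $(0,1]$, see [18]. For $x\in(0,1)$ put
$$\sigma^2(x)=f(x)\Big(\int K^2+2\sum_{k\ge1:\ T^kx=x}\ \int K(t)\,K\big((T^k)'(x)\,t\big)\,dt\Big).$$
The sum is empty unless $x$ is periodic. Let $c_\gamma=\frac14f(\frac12)\gamma^{-1/\gamma}$. For $\gamma>\frac12$, let $S$ be the stable variable with
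$$\log\mathbf E\,e^{\mathrm itS}=\frac{c_\gamma}\gamma\int_0^\infty(e^{\mathrm ity}-1-\mathrm ity)\,y^{-1-1/\gamma}\,dy.$$
For $\gamma=\frac12$, let $S\sim\mathcal N(0,f(\frac12))$.

**Corollary 5.1.** *Let $T$ be an LSV map with $0<\gamma<1$, let $x\in(0,1)$, and let $(b_n)$ be a bandwidth. If $\gamma<\frac12$, then $Y_n(x)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x))$.*

*If $\gamma\ge\frac12$, put $\ell_n=n^{2\gamma-1}$ for $\gamma>\frac12$ and $\ell_n=\log n$ for $\gamma=\frac12$. Then:*

(a) *$Y_n(x)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x))$ if and only if $b_n\ell_n\to0$.*

(b) *If $b_n\ell_n\to\rho\in(0,\infty)$, then $Y_n(x)\xrightarrow{\mathcal D}Z-\sqrt\rho\,f(x)\,S$, where $Z\sim\mathcal N(0,\sigma^2(x))$ is independent of $S$.*

(c) *If $b_n\ell_n\to\infty$, then $\sqrt{n/\ell_n}\,\big(\hat f_n(x)-f_n(x)\big)\xrightarrow{\mathcal D}-f(x)\,S$.*

*Proof.* Let $z_0=1$, and let $z_{k+1}$ be the preimage of $z_k$ under the left branch. Then $z_k\sim\frac12(\gamma k)^{-1/\gamma}$, see [12]. Choose $N\ge1$ with $z_N<x$, and take $J=(z_N,1]$. The branches of $F$ are:

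- $(z_{k+1},z_k)$ for $1\le k<N$, mapped onto $(z_k,z_{k-1})$;
- $(\frac{1+z_N}2,1)$, mapped onto $(z_N,1)$;
- $(\frac{1+z_{k+1}}2,\frac{1+z_k}2)$ for $k\ge N$, mapped onto $(z_N,z_{N-1})$, with $R=k-N+2$.

The map $F$ is uniformly expanding and has finitely many images. The bound on $|F''|/|F'|^2$ is the standard distortion estimate for such induced maps [24]. Moreover $F$ is Markov, and every branch is mapped onto $J$, up to a countable set, by some iterate. So $(F,\nu)$ is exact [1, Chap. 4], and Proposition 5.1 applies.

A finite limit in (P3) occurs only when a one-sided orbit of $x$ returns to $x$. A one-sided orbit that meets $\frac12$ ends at one of the fixed points $0$ and $1$, so such a return requires $x$ to be periodic. Hence $\Gamma=\sigma^2(x)$, and $\kappa=f(x)>0$. Furthermore,
$$q\,\nu(R>k)=\mu\big(\big(\tfrac12,\tfrac{1+z_{k+N-1}}2\big]\big)\sim c_\gamma k^{-1/\gamma}.$$

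If $\gamma<\frac12$, then $\nu(R^2)<\infty$ and (4.2) holds. Let $\gamma\ge\frac12$. The classical limit theorems for independent variables [10, Chap. XVII] give
$$(n\ell_n)^{-1/2}\sum_{j\le qn}(R_j-1/q)\xrightarrow{\ \mathcal D\ }S.$$
The variable $V_n$ is $\sqrt{b_n\ell_n}$ times the left-hand side. Thus $V_n\to0$ in probability exactly when $b_n\ell_n\to0$, and Theorem 4.2 with its proof gives (a) and (b).

For (c), write
$$\sqrt{n/\ell_n}\,\big(\hat f_n(x)-f_n(x)\big)=\frac{Z_n(x)}{\sqrt{b_n\ell_n}}+f_n(x)\,\frac{N_n/q-n}{\sqrt{n\ell_n}}.$$
The first term tends to $0$ by Theorem 4.1. The last fraction is the variable $W_n$ for the bandwidth $1/\ell_n$. It converges to $-S$ by Theorem 4.2(i). $\square$

**Remark 5.1.** With the usual choice $b_n=n^{-1/5}$, (1.1) holds at a non-periodic point if and only if $\gamma<3/5$.

For $\gamma=\frac12$ and $J=I$ one has $\nu(B_m)=O(1/m)$, see [5, Sect. 5.2]. By (b), the CLT fails at every point for $b_n=1/\log n$. So summability in Definition 2.1 cannot be relaxed to $\nu(B_m)=O(1/m)$.

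### 5.3. Decay of correlations for Lipschitz observables

The method of [19] does not allow the norm $\|\cdot\|_{\mathcal{BV}}$ in (1.2) to be replaced by the Lipschitz norm. The class $\mathcal R$ does, by the following variant of a comparison of coefficients in [6].

**Proposition 5.2.** *Suppose that every interval of length $\varepsilon$ has $\mu$-measure at most $C\varepsilon^\alpha$, where $0<\alpha\le1$. Suppose also that*
$$|\mathrm{Cov}(h(X_0),k(X_m))|\le\theta_m\,\mathrm{Lip}(h)\,\|k\|_\infty,\qquad\sum_m\theta_m^{\alpha/(1+\alpha)}<\infty,$$
*for Lipschitz $h$ and bounded $k$. Then $(T,I)\in\mathcal R$. Hence (1.1) holds at $\mu$-almost every point, for every bandwidth.*

*Proof.* Take $J=I$. Then $\|P^m\bar h\|_1\le\theta_m\mathrm{Lip}(h)$. Let $\psi_j$ equal $1$ on $(-\infty,j\varepsilon]$ and $0$ on $[(j+1)\varepsilon,\infty)$, and be affine in between. For $j\varepsilon\le t<(j+1)\varepsilon$ we have $\psi_{j-1}\le\mathbf 1_{(-\infty,t]}\le\psi_{j+1}$. So
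$$B_m\le\max_j|P^m\bar\psi_j|+C\varepsilon^\alpha,$$
where only the finitely many $\psi_j$ that are non-constant on $I$ matter.

Let $e_j$ be independent symmetric signs. The function $\sum e_j\psi_j$ is $\varepsilon^{-1}$-Lipschitz, and $\max_j|y_j|\le\mathbf E|\sum e_jy_j|$ for real numbers $y_j$. Hence $\nu(B_m)\le\theta_m/\varepsilon+C\varepsilon^\alpha$. Optimizing in $\varepsilon$ gives $\nu(B_m)\le C\theta_m^{\alpha/(1+\alpha)}$. $\square$

For instance, let $T$ be a topologically exact $C^3$ multimodal map with non-flat critical points and only hyperbolic repelling periodic points. Assume that $|(T^n)'(v)|\to\infty$ at each critical value $v$. Rivera-Letelier and Shen [20, Th. I and Main Theorem] prove that $T$ has an invariant density in $L^p(\lambda)$ for some $p>1$. They also prove that correlations between Lipschitz and bounded functions decay faster than any power. The uniform boundedness principle and Hölder's inequality then give the hypotheses of Proposition 5.2.

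## 6. A non-stationary case

In practice $X_0$ cannot be drawn from the unknown law $\mu$. We keep the centering $f_n(x)=\int K(t)f(x-b_nt)\,dt$ and let $X_0$ have another law $\pi$.

**Theorem 6.1.** *Theorems 4.1 and 4.2 remain true for every probability $\pi\ll\mu$. They remain true for every probability $\pi\ll\lambda$ if $T$ is nonsingular for $\lambda$ and $\lambda$-almost every orbit enters $\{f>0\}$. In particular, Corollary 5.1 holds for every initial density.*

*Proof.* The first assertion is Lemma 4.1, applied to $U_n=(Z_n,W_n)$.

For the second, let $E=\{f>0\}$. By invariance of $\mu$, Lebesgue-almost every point of $E$ stays in $E$ forever. By nonsingularity, $\pi$-almost every orbit therefore stays in $E$ from some time on. So $\pi_k=T^k_*\pi$ is absolutely continuous and $\pi_k(E)\to1$.

For fixed $k$, the integrals of $\Phi(U_n)$ against $\pi$ and $\pi_k$ differ by $o(1)$. Lemma 4.1 applies to the normalized restriction of $\pi_k$ to $E$. Hence, for every bounded Lipschitz $\Phi$,
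$$\limsup_n\Big|\int\Phi(U_n)\,d\pi-\int\Phi(U_n)\,d\mu\Big|\le2\sup|\Phi|\ \big(1-\pi_k(E)\big).$$
Letting $k\to\infty$ finishes the proof. $\square$
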